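\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\title{Condition-Free Acceleration for Composite Barrier Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
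We give a deterministic first-order method for minimizing the sum of a logarithmically homogeneous barrier with negative curvature and a separable convex function. For a barrier of degree $\nu$ in $n$ variables, it reaches accuracy $\nu\eps$ after $O(\eps^{-1/2}\ln^2(n/\eps)+\ln^3(n/\eps))$ gradient evaluations. The implied constant is absolute: no Lipschitz constant, condition number or initial distance appears. This improves the $1/k$ rate of the classical multiplicative algorithms to $1/k^2$, up to logarithms, for Poisson reconstruction, mixture likelihoods, D-optimal design and the John ellipsoid. The same method accelerates the computation of channel capacity. We also prove that no deterministic method based on matrix-vector products has a better exponent for Poisson reconstruction.
\end{abstract}

\noindent\textbf{Keywords:} Accelerated proximal-gradient method, composite minimization, self-concordant barriers, Poisson likelihood, optimal design.

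\section{Introduction}\label{sec:intro}

Many estimation problems are instances of \emph{composite convex minimization},
\begin{equation}\label{eq:P}
F^*:=\inf_{x\in\R^n_{++}}\big\{F(x):=f(x)+g(x)\big\},
\end{equation}
where $f$ is a smooth loss and $g$ is a simple, possibly nonsmooth, regularizer. When $\nabla f$ is Lipschitz continuous, the proximal-gradient method converges at the rate $1/k$ and its accelerated version at the optimal rate $1/k^2$ \cite{BT09,Nes13}.

Logarithmic losses, such as the Poisson likelihood and the log-determinant, fall outside this theory. Tran-Dinh, Kyrillidis and Cevher \cite{TKC15} replaced the Lipschitz assumption by self-concordance, with the aim of recovering the same range of global rates. They proved a global iteration bound for the proximal-Newton method. For the proximal-gradient method they obtained convergence, a conditional local linear rate, and an ergodic bound whose constant depends on the step sizes produced during the run.

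An accelerated counterpart has been missing. To our knowledge, the best first-order bound for the Poisson likelihood that contains neither data-dependent constants nor powers of the dimension is still that of the EM algorithm, which dates from the 1970s (see Table~\ref{tab:rates}).

\begin{table}[ht]
\centering
\caption{Gradient evaluations needed to reach $F(x)-F^*\le\nu\eps$ for the unregularized Poisson problem with $n$ unknowns and $\nu$ counts. The notation $\Ot$ hides logarithmic factors.}\label{tab:rates}
\smallskip
\begin{tabular}{l|l|l}\toprule
Method & Complexity & Reference\\ \midrule
Bregman gradient & $\Ot(n/\eps)$ & \cite{BBT17,LFN18}\\
Frank--Wolfe & $\Ot(\nu/\eps)$ & \cite{ZF23}\\
EM (Richardson--Lucy) & $O(\ln (n)/\eps)$ & see \cite{Zhao22}\\ \midrule
Algorithm~\ref{alg:main} & $\Ot(1/\sqrt{\eps})$ & Theorem~\ref{th:main}\\
Any deterministic method & $\Omega(1/\sqrt{\eps})$ & Theorem~\ref{th:lower}\\ \bottomrule
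\end{tabular}
\end{table}

We therefore ask: \emph{can a gradient method converge at the rate $1/k^2$ on such problems, with a constant that does not depend on the data?} We show that it can, up to logarithmic factors, when $g$ is separable and $f$ belongs to the following class.

\begin{definition}[Barriers with negative curvature]\label{def:N}
Let $\nu>0$. A convex $C^3$ function $f:\R^n_{++}\to\R$ belongs to $\cN_\nu$ if $f(sx)=f(x)-\nu\ln s$ for all $x>0$ and $s>0$, and every partial derivative $\partial_jf$ is concave.
\end{definition}

The name follows \cite{NT16}. We do not require $f$ to blow up on the whole boundary of the orthant, and $\nabla^2f$ may be singular.

\subsection{Which problems have $f\in\cN_\nu$?}\label{sec:why}

The class contains the most common self-concordant barriers, composed with any linear map that sends the open orthant into the interior of their cone.

\paragraph{Sums of logarithms:}
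Let $\Ab$ be a nonnegative matrix with no zero row, and let $0\neq b\ge0$. Then $f(x)=-\sum_ib_i\ln(\Ab x)_i$ lies in $\cN_\nu$ with $\nu=\sum_ib_i$, because $\partial_jf(x)=-\sum_ib_i\Ab_{ij}/(\Ab x)_i$ is concave. This loss appears in photon-limited imaging \cite{Ric72,Luc74}, emission tomography \cite{SV82}, the estimation of mixture weights, and log-optimal portfolio selection \cite{Cov84}.

\paragraph{Log-determinants:}
Let $C_1,\dots,C_n\succeq0$ be $p\times p$ matrices with a positive definite sum, and put $M(x)=\sum_jx_jC_j$. Then $f(x)=-\ln\det M(x)$ lies in $\cN_p$, because $\partial_jf(x)=-\tr(C_jM(x)^{-1})$ and matrix inversion is operator convex. This loss appears in experimental design, ellipsoidal rounding and graph learning.

\paragraph{Hyperbolic barriers:}
More generally, let $\varphi$ be the negative logarithm of a hyperbolic polynomial. The derivative of $\varphi$ in any direction of its hyperbolicity cone is concave on the interior of that cone \cite{Gul97}. These barriers therefore give further examples.

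\subsection{Related work}\label{sec:related}

Multiplicative algorithms converge at the rate $\ln(n)/k$ without any condition number. This was shown for channel capacity by Arimoto \cite{Ari72} and for the John ellipsoid by Cohen, Cousins, Lee and Yang \cite{CCLY19}. Zhao \cite{Zhao22} treats a general class that includes EM and D-optimal design.

Bregman gradient methods \cite{BBT17,LFN18}, mirror prox \cite{HHWS16} and Frank--Wolfe methods \cite{ZF23} allow more general regularizers. Their rate is also $1/k$, with constants that depend on the dimension or the data. Hanzely, Richt\'arik and Xiao \cite{HRX21} proposed accelerated Bregman methods whose $1/k^2$ rate on these problems is observed numerically and certified after the run. Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB22} showed that relative smoothness alone cannot give a rate better than $1/k$, so more structure is needed.

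The closest result that we know is due to Diakonikolas, Li, Padmanabhan and Song \cite{DLPS22}. They obtain a scale-invariant accelerated rate for nonnegative least squares with nonnegative data. Their loss is quadratic, and their method updates one random coordinate at a time. For proportional fairness, which is dual to the mixture problem, the accelerated scheme of \cite{CMP22} needs $\Ot(1/\eps)$ iterations in our normalization.

We use several known tools. Our outer loop is the contracting proximal method of Doikov and Nesterov \cite{DN20}, a Bregman version of G\"uler's accelerated proximal point method \cite{Gul92}. Our inner loop truncates large steps and charges the resulting error to the decrease of the objective, an idea of Allen-Zhu and Orecchia \cite{AO15,AO19}. Our splitting of variables is similar in spirit to the diameter reduction of \cite{WRM16}. Averaging iterates to obtain a certificate follows \cite{CCLY19}. The lower bound adapts Nemirovsky's resisting oracle \cite{Nem92} to nonnegative matrices.

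\subsection{Our contributions}

An accelerated proximal point method converges at the rate $1/k^2$ on any convex function, but its subproblems may be as hard as the original problem. Our main observation is that, under negative curvature, \emph{solving one entropic subproblem makes the next one well conditioned}. This leads to the following results.

\begin{enumerate}
\item For $f\in\cN_\nu$ and any coercive separable convex $g$, we reach accuracy $\nu\eps$ with $\Ot(\eps^{-1/2})$ gradient evaluations (Theorem~\ref{th:main}). The regularizer may have kinks and may encode bounds on the variables.
\item On the simplex, we satisfy the optimality condition $\max_j(-\partial_jf(x))\le\nu$ up to a factor $1+\eps$ at the same cost (Theorem~\ref{th:cert}).
\item We prove that the exponent $1/2$ is optimal for deterministic methods (Theorem~\ref{th:lower}).
\item We derive accelerated bounds for Poisson reconstruction, a constrained form of graph learning, the John ellipsoid and channel capacity.
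\end{enumerate}

\paragraph{Paper outline.}
Section~\ref{sec:prelim} collects the inequalities that we need. Section~\ref{sec:main} states the algorithm and its guarantees, and Section~\ref{sec:inst} applies them. Section~\ref{sec:concl} discusses limitations. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation:}
Inequalities, quotients, logarithms and absolute values of vectors are taken coordinatewise. We write $\one$ for the vector of ones, and $\preceq$ for the semidefinite order. A function of several variables is \emph{nondecreasing} if it is so in each variable.

\paragraph{Entropy distance:}
For positive vectors or scalars, let $D(w,z):=\sum_j\big(w_j\ln(w_j/z_j)-w_j+z_j\big)\ge0$. Direct expansion and Taylor's formula give
\begin{align}
\ip{\ln(z'/z)}{w-z'}&=D(w,z)-D(w,z')-D(z',z),\label{eq:three}\\
D(z',z)&\ge\sum_j\frac{(z'_j-z_j)^2}{2\max\{z_j,z'_j\}}.\label{eq:quad}
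\end{align}

\paragraph{Key curvature bounds:}
The first bound below is the classical diagonal majorization behind multiplicative updates; see, e.g., \cite{LS01}. The second controls its coefficients by a difference of gradients.

\begin{lemma}\label{le:curv}
Let $f$ be convex and $C^3$ on $\R^n_{++}$, with concave nondecreasing partial derivatives. Then $\nabla^2f$ has nonnegative entries, and for all $x,y,p>0$ and $d\in\R^n$,
\begin{align}
d^T\nabla^2f(y)d&\le\sum_j\big(\nabla^2f(y)p\big)_j\,\frac{d_j^2}{p_j},\label{eq:diag}\\
\nabla^2f(y)(y-x)&\le\nabla f(y)-\nabla f(x),\label{eq:secant}\\
\nabla^2f(x)&\preceq\nabla^2f(y)\quad\text{if }x\ge y.\label{eq:loewner}
\end{align}
\end{lemma}

\begin{proof}
The entries are nonnegative because the partial derivatives are nondecreasing. Multiplying $2d_id_j\le d_i^2p_j/p_i+d_j^2p_i/p_j$ by these entries and summing gives \eqref{eq:diag}. Row $j$ of \eqref{eq:secant} is the tangent inequality at $y$ for the concave function $\partial_jf$. Finally, the derivative of $d^T\nabla^2f(x)d$ with respect to $x_j$ is the second derivative of $\partial_jf$ along $d$. It is nonpositive, which gives \eqref{eq:loewner}.
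\end{proof}

\begin{lemma}\label{le:homog}
Let $f\in\cN_1$ and $G:=-\nabla f$. Then $G(sx)=G(x)/s$ and $\ip{G(x)}{x}=1$. Each $G_j$ is convex, nonnegative and nonincreasing.
\end{lemma}

\begin{proof}
The identities follow by differentiating $f(sx)=f(x)-\ln s$, and convexity holds by definition. Since $s\mapsto G_j(x)/s$ is convex, $G_j(x)\ge0$. For $d>0$, the convex function $s\mapsto G_j(x+sd)=G_j(x/s+d)/s$ tends to $0$ as $s\to\infty$, so it is nonincreasing. The case $d\ge0$ follows by continuity.
\end{proof}

\section{Accelerated composite barrier minimization}\label{sec:main}

We access $f$ only through its gradient. We work in exact arithmetic and assume that univariate convex problems involving a single $g_j$ can be solved exactly.

\begin{assumption}\label{as:main}
We have $f\in\cN_\nu$ and $g(x)=\sum_jg_j(x_j)$. Each $g_j:[0,\infty)\to\R\cup\{+\infty\}$ is closed, convex, finite at some positive point, and tends to $+\infty$ at infinity.
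\end{assumption}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:main}, for every $\eps\in(0,1/2]$, a deterministic algorithm finds $x$ with $F(x)-F^*\le\nu\eps$ using
\[
O\Big(\frac{\ln^2(n/\eps)}{\sqrt\eps}+\ln^3(n/\eps)\Big)
\]
evaluations of $\nabla f$, where the implied constant is absolute. After a separate preprocessing of each $g_j$, the remaining work per evaluation consists of $O(n\ln(n/\eps))$ arithmetic operations and independent univariate problems.
\end{theorem}

We first reduce \eqref{eq:P} to a normalized problem on a box, and then solve that problem.

\subsection{A standard form}

The standard form does not require homogeneity. We use this freedom in Section~\ref{sec:cap}.

\begin{assumption}[Standard form]\label{as:std}
We are given $\eps\in(0,1/2]$, a number $N\ge\max\{20,n,1/\eps\}$, and $u\in[1/N,N]^n$ such that the following hold.
\begin{itemize}
\item[(a)] The function $f$ is convex and $C^3$ on $\R^n_{++}$, its partial derivatives are concave and nondecreasing, and
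\begin{equation}\label{eq:half}
\nabla f(x)-\nabla f(x/2)\le\one+|\nabla f(x)|\quad\text{for all }x>0.
\end{equation}
\item[(b)] We have $x_j|\partial_jf(x)|\le N$ whenever $0<x\le u$.
\item[(c)] We have $g(x)=\sum_jg_j(x_j)$, where $g_j$ is convex and $1$-Lipschitz on $[0,u_j]$ and equals $+\infty$ elsewhere.
\end{itemize}
\end{assumption}

To reach this form, we cut each variable into pieces on which the slope of $g_j$ varies by a factor of about two, and we measure each piece in its own unit. The proof of the next lemma is in the appendix.

\begin{lemma}\label{le:reduce}
Let Assumption~\ref{as:main} hold with $\nu=1$ and $\min g_j=0$ for all $j$, and let $\eps\in(0,1/2]$. There is a problem $\tilde F=\tilde f+\tilde g$ in standard form, with $N=8n^2/\eps^2$ and $O(n\ln(n/\eps))$ variables, such that:
\begin{itemize}
\item[(a)] $\tilde f$ is $f$ composed with a linear map that is computed from $g$ alone and has one nonzero entry per column;
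\item[(b)] every $0<w\le u$ yields an explicit $x>0$ with $F(x)\le\tilde F(w)$;
\item[(c)] $\inf\{\tilde F(w):0<w\le u,\ \norm{w}_1\le4\}\le F^*+2\eps$.
\end{itemize}
\end{lemma}

\subsection{An accelerated entropic proximal-gradient method}

Suppose now that Assumption~\ref{as:std} holds. The method keeps an iterate $x^t$, a proximal center $v^t$ and a weight $A_t$. With $y_t(z):=(1-\theta_t)x^{t-1}+\theta_tz$, iteration $t$ approximately solves
\begin{equation}\label{eq:sub}
\min_{z\ge\tau\one}\big\{\Psi_t(z):=A_tF(y_t(z))+D(z,v^{t-1})\big\}
\end{equation}
by truncated entropic proximal-gradient steps. Algorithm~\ref{alg:main} gives the details. When $g_j$ is linear on $[0,u_j]$, Step 3 is a multiplicative update followed by clipping to an interval.

\begin{algorithm}[ht]
\caption{(\emph{Accelerated entropic proximal-gradient method})}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Inputs:} $\nabla f$, $g$, $u$, $\eps$ and $N$ as in Assumption~\ref{as:std}.
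\STATE \textbf{Initialization:} $\ell:=\ln N$, \ $\tau:=N^{-4}$, \ $L:=1500\ell$, \ $A_0:=N^{-2}$, \ $x^0:=u$, \ $v^0:=\tau\one$.
\FOR{$t=1,2,\dots$}
\STATE 1. Set $a_t:=\min\{A_{t-1},\sqrt{\ell A_{t-1}}\}$, \ $A_t:=A_{t-1}+a_t$, \ $\theta_t:=a_t/A_t$, \ $z:=x^{t-1}$.
\STATE 2. Compute $q:=a_t\nabla f(y_t(z))+\ln(z/v^{t-1})$.
\STATE 3. For each $j$, with $m_j(\zeta):=q_j\zeta+A_t\,g_j\big((1-\theta_t)x^{t-1}_j+\theta_t\zeta\big)$, compute
\[
z^+_j:=\argmin_\zeta\Big\{m_j(\zeta)+L\,D(\zeta,z_j)\ :\ \zeta\ge\tau,\ \ |\zeta-z_j|\le\tfrac1{36}(z_j+x^{t-1}_j)\Big\}.
\]
\STATE 4. If $\norm{z^+-z}_\infty>N^{-17}$, set $z:=z^+$ and return to Step 2.
\STATE 5. Set $v^t:=z^+$ and $x^t:=y_t(z^+)$. If $A_t\ge\ell/\eps$, set $T:=t$ and output $x^T$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Conditioning of the subproblems:}
We first describe the mechanism informally, for linear $g$, inactive upper bounds and exact solves. The centers stay between $N^{-4}$ and $N^2$, so $|\ln(v^t/v^{t-1})|\le6\ell\one$. The optimality condition of the previous subproblem therefore gives $a_t\partial_jF(x^{t-1})\ge-O(\ell)$. The current one gives $a_t\partial_jF(x^t)\le O(\ell)$ for every $j$ with $v_j^t>\tau$. Hence these partial derivatives rise by only $O(\ell/a_t)$ in one iteration.

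By \eqref{eq:secant} and \eqref{eq:diag}, this bound on a gradient difference becomes a bound on the Hessian. On these coordinates, the first term of $\Psi_t$ has at most $O(\ell)$ times the curvature of the entropy. The next lemma, proved in the appendix, carries out this argument along the whole inner loop and for nonsmooth $g$.

\begin{lemma}\label{le:inner}
Under Assumption~\ref{as:std}, iteration $t$ evaluates $\nabla f$ at most $47\ell L+2$ times. It ends with $\tau\one\le x^t\le u$ and $v^t\in[N^{-4},N^2]^n$. Moreover, there are $\xi^t\in\partial g(x^t)$, $\mu^t\ge0$ and $r^t$ such that
\begin{equation}\label{eq:opt}
a_t\big(\nabla f(x^t)+\xi^t\big)=\ln(v^{t-1}/v^t)+\mu^t+r^t,\qquad
\ip{\mu^t}{v^t-\tau\one}=0,\qquad\norm{r^t}_\infty\le N^{-6}.
\end{equation}
\end{lemma}

\paragraph{Global convergence rate:}
Given \eqref{eq:opt}, the outer loop admits the usual potential argument, which we also defer to the appendix.

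\begin{theorem}\label{th:std}
Under Assumption~\ref{as:std}, Algorithm~\ref{alg:main} stops after $T\le5\ell+3/\sqrt\eps$ iterations, and thus after $O(\ell^2/\sqrt\eps+\ell^3)$ gradient evaluations. Its output satisfies
\[
F(x^T)-F(w)\le5(\norm{w}_1+1)\,\eps\qquad\text{for all }0<w\le u.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Divide $F$ by $\nu$ and subtract constants so that $\min g_j=0$. Apply Lemma~\ref{le:reduce}, run Algorithm~\ref{alg:main} on $\tilde F$, and map the output back. By Theorem~\ref{th:std}, the normalized error is at most $25\eps+2\eps$. It remains to replace $\eps$ by $\eps/27$.
\end{proof}

\begin{remark}
Suppose that $f$ is also standard self-concordant. Theorem~\ref{th:main} reaches $F(x)-F^*\le0.017$ after $\Ot(\sqrt\nu)$ gradient evaluations. A damped proximal-Newton step with decrement $\lambda$ lowers $F$ by at least $\lambda-\ln(1+\lambda)$ \cite[Section 3.1]{TKC15}, so $\lambda<0.2$ at such a point. This is the threshold for the full-step phase of their method. The globalization phase thus costs $\Ot(\sqrt\nu)$ gradients, the order that path-following methods spend in Newton steps.
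\end{remark}

\subsection{A certificate on the simplex}

For the minimization of $f\in\cN_\nu$ over the simplex $\mathcal S:=\{x>0:\norm x_1=1\}$, the optimality condition is $\max_j(-\partial_jf(x))\le\nu$. Its approximate form can be checked with one gradient, and it is stronger than a small objective gap. An average of our iterates satisfies it at the accelerated rate. The proof is in the appendix.

\begin{theorem}\label{th:cert}
Let $f\in\cN_\nu$ and $\eps\in(0,1/100]$. Run Algorithm~\ref{alg:main} on $f/\nu$ with $u=2\cdot\one$, with $g_j(s)=s$ on $[0,2]$, and with $N=\max\{n,1/\eps\}$. Let $\hat x\in\mathcal S$ be proportional to $\sum_{t:A_t>A_T/2}a_tx^t$. Then
\[
\max_j\big(-\partial_jf(\hat x)\big)\le\nu e^{121\eps}
\qquad\text{and}\qquad
f(\hat x)-\inf_{\mathcal S}f\le121\,\nu\eps .
\]
\end{theorem}

\subsection{A matching lower bound}

Consider the unregularized Poisson problem
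\begin{equation}\label{eq:poisson}
F(x)=\sum_i\big((\Ab x)_i-b_i\ln(\Ab x)_i\big),\qquad\nu=\sum_ib_i .
\end{equation}
A \emph{$k$-round method} knows $b$. In each round it chooses arbitrary vectors $x$ and $y$ and receives $\Ab x$ and $\Ab^Ty$. After $k$ rounds it outputs a nonnegative vector. Its computations are unrestricted. A gradient evaluation takes two rounds, so our method is of this type. The next theorem is proved in the appendix.

\begin{theorem}\label{th:lower}
Let $k\ge1$ and $n=2(k+1)(k+2)$. There is $b\in\{7,8,9\}^n$ such that, for every deterministic $k$-round method, some nonnegative $n\times n$ matrix $\Ab$ with no zero row or column forces the output $x$ to satisfy
\[
F(x)-F^*\ge\frac{\nu}{256(k+1)^2}.
\]
\end{theorem}

Since $n$ is polynomial in $k$, the two bounds differ on these instances by a factor $O(\ln^2(1/\eps))$.

\section{Concrete instances of the method}\label{sec:inst}

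\subsection{Poisson reconstruction and mixture weights}

Let $\Ab\ge0$ have no zero row or column. Add to \eqref{eq:poisson} any separable closed convex penalty that is bounded below and finite at some positive point. Examples are $\ell_1$ and ridge penalties, the $\ell_1$ distance to a reference image, and bounds on the pixels. Moving the linear term $\ip{\Ab^T\one}{x}$ into $g$ gives Assumption~\ref{as:main}. A known background intensity is an extra column whose coefficient is fixed to $1$ by $g$.

Theorem~\ref{th:main} reaches an error of $\eps$ per photon with $\Ot(\eps^{-1/2})$ products with $\Ab$ and $\Ab^T$. The count does not depend on the entries of $\Ab$, on the number of measurements, or on how small the optimal intensities are. Theorem~\ref{th:cert} gives the same count for maximum likelihood mixture weights and for log-optimal portfolios.

\subsection{Graph learning with diagonally dominant precision matrices}

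Given a $p\times p$ sample covariance $\widehat\Sigma$ and $\rho>0$, consider minimizing
\[
-\ln\det\Theta+\tr(\widehat\Sigma\Theta)+\rho\norm{\mathrm{vec}\,\Theta}_1
\]
over diagonally dominant $\Theta\succ0$. These matrices are the positive definite combinations $\Theta=\sum_jx_jC_j$, $x\ge0$, of the $p^2$ matrices $e_ie_i^T$ and $(e_i\pm e_k)(e_i\pm e_k)^T$, $i<k$. We have $\norm{\mathrm{vec}\,\Theta}_1\le\sum_jx_j\norm{\mathrm{vec}\,C_j}_1$, with equality for the representation that uses one sign per pair.

The problem is therefore of the form \eqref{eq:P}, with $f\in\cN_p$ and $g$ linear with positive coefficients. An additive error $\delta\le p/2$ costs $\Ot(\sqrt{p/\delta})$ matrix inversions, uniformly in $\widehat\Sigma$ and $\rho$.

\subsection{D-optimal design and the John ellipsoid}

Let $c_1,\dots,c_n$ span $\R^p$, and put $M(x)=\sum_jx_jc_jc_j^T$. Theorem~\ref{th:cert}, applied to $-\ln\det M(x)$, finds a design $\hat x\in\mathcal S$ with
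\[
c_j^TM(\hat x)^{-1}c_j\le(1+\eps)p\quad\text{for all }j.
\]
The ellipsoid $E=\{y:y^TM(\hat x)^{-1}y\le1\}$ then satisfies $E\subseteq\mathrm{conv}\{\pm c_j\}\subseteq\sqrt{(1+\eps)p}\,E$. Each gradient is one computation of leverage scores, and we need $\Ot(\eps^{-1/2})$ of them. The bound of \cite{CCLY19} for the same guarantee is $O(\eps^{-1}\ln(n/p))$.

\subsection{Channel capacity}\label{sec:cap}

Let $W$ be a column-stochastic matrix with $n$ columns and no zero row. Write $I(\pi)$ for the mutual information of the input distribution $\pi$, and $C=I(\pi^*)$ for its maximum. Put
\[
f(x)=\sum_i\big((Wx)_i\ln(Wx)_i-(Wx)_i\big)-\sum_{i,j}x_jW_{ij}\ln W_{ij},
\]
so that $\partial_jf(x)=\sum_{i:W_{ij}>0}W_{ij}\ln\big((Wx)_i/W_{ij}\big)$. These derivatives are concave and nondecreasing. They satisfy $\partial_jf(x)-\partial_jf(x/2)=\ln2$ and $\ln x_j\le\partial_jf(x)\le\ln\norm x_1$. Hence Assumption~\ref{as:std} holds with $u=\one$, with $g_j=0$ on $[0,1]$, and with $N=\max\{20,n,1/\eps\}$.

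For a distribution $\pi$ we have $f(s\pi)=s\ln s-s-sI(\pi)$, whose minimum over $s$ is $-e^{I(\pi)}$. Thus $w=e^C\pi^*$ minimizes $f$ over $x\ge0$. Also $w\le\one$, because $\partial_jf>0$ when $x_j>1$. Let $\hat\pi=x^T/\norm{x^T}_1$ and $\eps<1/10$. Theorem~\ref{th:std} and continuity give
\[
-e^{I(\hat\pi)}\le f(x^T)\le-e^C+5(e^C+1)\eps\le-e^C(1-10\eps).
\]
So $\Ot(\eps^{-1/2})$ products with $W$ and $W^T$ give an input distribution within $O(\eps)$ of capacity. The corresponding bound for the Blahut--Arimoto algorithm is $O(\ln(n)/\eps)$ \cite{Ari72,Bla72}.

\section{Conclusions}\label{sec:concl}

Barriers with negative curvature admit the accelerated rate $1/k^2$, up to logarithms, with any coercive separable convex regularizer. The degree $\nu$ takes the place of the product of the Lipschitz constant and the squared initial distance. The exponent cannot be improved by deterministic methods.

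These are complexity results. The constants were chosen to keep the proofs short and are large, and we make no claim about practical speed. Our proof uses both the separability of $g$ and the coordinatewise order. It does not cover total variation penalties, the unconstrained graphical lasso, or semidefinite variables as in quantum tomography. Whether condition-free acceleration is possible there remains open.

\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{le:reduce}}

\paragraph{Normalization:}
Let $\bar s_j$ minimize $g_j$, and let $\hat g_j(s):=g_j(\max\{s,\bar s_j\})$. Since $f$ is nonincreasing by Lemma~\ref{le:homog},
\[
F(\max\{x,\bar s\})\le f(x)+\hat g(x)\le F(x).
\]
We may therefore replace $g$ by $\hat g$, and assume that each $g_j$ is nondecreasing with $g_j(0)=0$. The number $\max\{s:g_j(s)\le1\}$ is then positive and finite. We rescale $x_j$ so that it equals $1$, which preserves $f\in\cN_1$.

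If $1<g(x)<\infty$, convexity gives $F(x/g(x))\le f(x)+\ln g(x)+1\le F(x)$. Hence $F^*$ is the infimum over the points with $g(x)\le1$. These points satisfy $x\le\one$.

\paragraph{Splitting:}
Put $h:=\eps/(8n)$ and $c_l:=2^l\eps/n$ for $l=0,\dots,K$, where $K$ is the first index with $c_K\ge1/\eps$. Then $\sum_lc_l\le4/\eps$. Let $s_{j,-1}:=0$, and let $s_{jl}$ be the largest multiple of $h$ in $[0,1]$ such that $g_j$ is $c_l$-Lipschitz on $[0,s_{jl}]$. By convexity, $g_j$ is $(1/\eps)$-Lipschitz on $[0,1-\eps]$, so $s_{jK}\ge1-\eps-h>0$.

For each pair $(j,l)$ with $s_{jl}>s_{j,l-1}$, introduce a variable $w_{jl}\in[0,u_{jl}]$ and define
\[
u_{jl}:=c_l(s_{jl}-s_{j,l-1}),\qquad
\tilde g_{jl}(s):=g_j(s_{j,l-1}+s/c_l)-g_j(s_{j,l-1}),\qquad
(Pw)_j:=\sum_lw_{jl}/c_l .
\]
Let $\tilde f(w):=f(Pw)$, which gives (a). The matrix $P$ is nonnegative with no zero row, so $\tilde f\in\cN_1$. Lemma~\ref{le:homog} then gives parts (a) and (b) of Assumption~\ref{as:std}. Part (c) holds by construction.

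For $l\ge1$, the maximality of $s_{j,l-1}$ implies that the slope of $g_j$ exceeds $c_l/2$ to the right of $s_{j,l-1}+h$. Therefore, for $0\le w\le u$,
\begin{equation}\label{eq:mass}
w_{j0}\le\eps/n,\qquad w_{jl}\le2\tilde g_{jl}(w_{jl})+c_lh\quad(l\ge1).
\end{equation}
In particular, $1/N=c_0h\le u_{jl}\le3$. The number of variables is at most $n(K+1)\le N$, and $N\ge\max\{20,1/\eps\}$. So the new problem is in standard form.

\paragraph{Comparison of values:}
The increments of a convex function grow when their starting point moves to the right. Since $\sum_{i<l}w_{ji}/c_i\le s_{j,l-1}$, we get $g(Pw)\le\tilde g(w)$. This proves (b). Equality holds if the pieces of each variable are filled in increasing order of $l$.

For (c), take $x>0$ with $g(x)\le1$, and put $x':=(1-\eps-h)x$. Then
\[
F(x')\le F(x)-\ln(1-9\eps/8)\le F(x)+2\eps .
\]
Since $x'_j\le s_{jK}$, we can fill the pieces in order and obtain $w$ with $Pw=x'$ and $\tilde g(w)=g(x')\le1$. By \eqref{eq:mass}, $\norm w_1\le\eps+2+4nh/\eps\le3$. Moving $w$ slightly towards $u$ makes it positive and changes its norm and its value arbitrarily little. \qed

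\subsection{Proof of Lemma~\ref{le:inner}}

Because $N\ge20$, we have $6\ell+1\le N$ and $L\le N^3$. Step 1 and the inequality $A_{t-1}<\ell/\eps$ give
\begin{equation}\label{eq:par}
\begin{gathered}
A_t\le2A_{t-1}<\frac{2\ell}{\eps}\le N^2,\qquad
\frac1N\le\frac{\sqrt\eps}2\le\theta_t\le\frac12,\qquad
\frac{a_t\theta_t}{1-\theta_t}=\frac{a_t^2}{A_{t-1}}\le\min\{a_t,\ell\},\\
a_t\ge N^{-2},\qquad a_t\le2a_{t-1}\quad(t\ge2).
\end{gathered}
\end{equation}

We argue by induction on $t$. We drop the index $t$ from $a_t$, $A_t$, $\theta_t$, $y_t$ and $\Psi_t$, and write $x=x^{t-1}$ and $v=v^{t-1}$. Thus $\tau\one\le x\le u$ and $v\in[N^{-4},N^2]^n$. There is also $\xi\in\partial g(x)$ with
\begin{equation}\label{eq:inv}
a\big(\nabla f(x)+\xi\big)\ge-14\ell\,\one .
\end{equation}
For $t=1$ this holds because $x=u$, where $\partial g_j$ contains all large numbers. For $t\ge2$ it follows from \eqref{eq:opt} at iteration $t-1$, whose right-hand side is at least $-7\ell\one$, and from $a_t\le2a_{t-1}$.

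The domain of \eqref{eq:sub} is $Z:=\{z\ge\tau\one:y(z)\le u\}$. It is a product of intervals $Z_j$ and contains $x$. By \eqref{eq:par}, $Z\subseteq[N^{-4},N^2]^n$. All inner iterates lie in $Z$.

Fix one inner step from $z$ to $z^+$, and put
\[
\kappa:=\tfrac1{36},\qquad y:=y(z),\qquad p:=z+x,\qquad d:=z^+-z,\qquad
\Delta_j:=m_j(z_j)-m_j(z_j^+).
\]
Let $\Delta:=\sum_j\Delta_j$. Since $\zeta=z_j$ is feasible in Step 3,
\begin{equation}\label{eq:basic}
|d|\le\kappa p,\qquad\Delta_j\ge L\,D(z_j^+,z_j)\ge0 .
\end{equation}

\paragraph{Slopes of the model:}
By a \emph{slope} of $m_j$ we mean a difference quotient between two distinct points of $Z_j$. We have $A\theta=a$ and $|\ln(z_j/v_j)|\le6\ell$, and $g_j$ is $1$-Lipschitz. Hence every slope $\sigma$ satisfies
\begin{equation}\label{eq:s1}
|\sigma-a\partial_jf(y)|\le a+6\ell .
\end{equation}
We claim that, if both points are at least $x_j$, then also
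\begin{equation}\label{eq:s2}
\sigma\ge a\big(\partial_jf(y)-\partial_jf(x)\big)-20\ell
\qquad\text{and}\qquad\sigma\ge-38\ell .
\end{equation}
In this case $g_j$ is evaluated to the right of $x_j$, so $\sigma\ge a(\partial_jf(y)+\xi_j)-6\ell$. The first bound now follows from \eqref{eq:inv}.

For the second bound, note that such a pair of points exists only if $x_j<u_j$, and then $|\xi_j|\le1$. We have $y\ge(1-\theta)x=(1-2\theta)x+2\theta(x/2)$. Monotonicity, concavity and \eqref{eq:half} give
\[
\partial_jf(y)\ge\partial_jf(x)-2\theta\big(1+|\partial_jf(x)|\big).
\]
With $e:=a(\partial_jf(x)+\xi_j)\ge-14\ell$, it follows that
\[
a\big(\partial_jf(y)+\xi_j\big)\ge e-2\theta|e|-4a\theta\ge e-|e|-4\ell\ge-32\ell .
\]
This proves \eqref{eq:s2}.

\paragraph{Curvature along the step:}
Let $y_-:=y-\kappa\theta p$ and $H:=a\theta\nabla^2f(y_-)$. For $d_j\neq0$, let $\sigma_j$ be the slope of $m_j$ between $z_j$ and $z_j^+$. Set $\sigma_j:=0$ otherwise. Then $|\sigma_j||d_j|=\Delta_j$. We claim that
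\begin{equation}\label{eq:curv}
\tfrac12d^THd\le9\sum_j(|\sigma_j|+8\ell)\frac{d_j^2}{p_j}.
\end{equation}

Since $\theta\le1/2$, we have $\theta p\le y$. Hence $y_--y/2\ge y/3\ge(1-\theta)x/3$. By \eqref{eq:secant}, monotonicity and \eqref{eq:half},
\[
\tfrac{1-\theta}3\nabla^2f(y_-)x\le\nabla f(y_-)-\nabla f(y/2)\le\nabla f(y)-\nabla f(y/2)\le\one+|\nabla f(y)|.
\]
Together with \eqref{eq:s1} and \eqref{eq:par}, this gives, whenever $d_j\ne0$,
\begin{equation}\label{eq:Hx}
(Hx)_j\le\frac{3a\theta}{1-\theta}\Big(2+\frac{|\sigma_j|+6\ell}a\Big)\le3(|\sigma_j|+8\ell).
\end{equation}

Next, $y_--x=\theta\big((1-\kappa)p-2x\big)$. A second use of \eqref{eq:secant} and monotonicity gives
\[
(1-\kappa)Hp\le a\big(\nabla f(y)-\nabla f(x)\big)+2Hx .
\]
Suppose that $z_j\ge2x_j$ and $d_j\ne0$. Then $z_j^+\ge x_j$ by \eqref{eq:basic}, so \eqref{eq:s2} applies to $\sigma_j$. With \eqref{eq:Hx}, we obtain
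\begin{equation}\label{eq:Hp}
(Hp)_j\le\tfrac{36}{35}\big(7|\sigma_j|+68\ell\big)\le9(|\sigma_j|+8\ell).
\end{equation}

Write $d=d'+d''$, where $d'$ is supported on the indices with $z_j\ge2x_j$ and $d''$ on the others. Since $H\succeq0$, we have $\frac12d^THd\le d'^THd'+d''^THd''$. Bound the first term by \eqref{eq:diag} with the vector $p$, and then by \eqref{eq:Hp}. Bound the second by \eqref{eq:diag} with the vector $x$, and then by \eqref{eq:Hx}, noting that $p_j<3x_j$ on the support of $d''$. This proves \eqref{eq:curv}.

\paragraph{Decrease of the subproblem objective:}
Every point of the segment from $y$ to $y(z^+)=y+\theta d$ is at least $y_-$. Taylor's formula, \eqref{eq:loewner} and \eqref{eq:three} give
\[
\Psi(z^+)-\Psi(z)\le-\Delta+D(z^+,z)+\tfrac12d^THd .
\]
By \eqref{eq:basic}, $9\sum_j|\sigma_j|d_j^2/p_j\le9\kappa\Delta=\Delta/4$. By \eqref{eq:quad} and \eqref{eq:basic}, $\sum_jd_j^2/p_j\le3D(z^+,z)\le3\Delta/L$. Therefore \eqref{eq:curv} yields
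\begin{equation}\label{eq:desc}
\Psi(z^+)-\Psi(z)\le-\Delta+\frac\Delta4+\frac{1+216\ell}L\,\Delta\le-\frac\Delta2 .
\end{equation}

\paragraph{Cost of the truncation:}
We claim that, for every $w\in Z$ and every $j$,
\begin{equation}\label{eq:regret}
m_j(z_j)-m_j(w_j)\le36\Delta_j+L\,(w_j-z_j^+)\ln(z_j^+/z_j).
\end{equation}
Suppose first that a small move from $z_j^+$ towards $w_j$ is feasible in Step 3. Optimality and convexity give
\[
m_j(w_j)-m_j(z_j^+)+L(w_j-z_j^+)\ln(z_j^+/z_j)\ge0,
\]
and \eqref{eq:regret} follows.

Otherwise, $|d_j|=\kappa p_j$ and $z_j^+$ lies between $z_j$ and $w_j$. The last term of \eqref{eq:regret} is then nonnegative. There are two cases.
\begin{itemize}
\item If $|w_j-z_j|\le p_j$, convexity gives $m_j(z_j)-m_j(w_j)\le\Delta_j|w_j-z_j|/|d_j|\le36\Delta_j$.
\item If $|w_j-z_j|>p_j$, then $w_j>z_j+p_j$, because $w_j>0$. The previous case gives $m_j(z_j)-m_j(z_j+p_j)\le36\Delta_j$. Since $z_j+p_j\ge x_j$, the second bound in \eqref{eq:s2} gives $m_j(z_j+p_j)-m_j(w_j)\le38\ell(w_j-z_j^+)$. Finally, $L\ln(z_j^+/z_j)\ge L\ln(1+\kappa)\ge L/37\ge38\ell$.
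\end{itemize}
This proves \eqref{eq:regret}.

\paragraph{Linear convergence:}
Let $z^*$ minimize $\Psi$ over the compact set $Z$, and put
\[
E(z):=72\big(\Psi(z)-\Psi(z^*)\big)+L\,D(z^*,z).
\]
Using the convexity of $f$, and then \eqref{eq:regret}, \eqref{eq:three} and \eqref{eq:desc}, we get
\begin{align*}
\frac{E(z)}L&\le\Psi(z)-\Psi(z^*)+D(z^*,z)\le\sum_j\big(m_j(z_j)-m_j(z_j^*)\big)\\
&\le36\Delta+L\big(D(z^*,z)-D(z^*,z^+)\big)\le E(z)-E(z^+).
\end{align*}
Thus $E(z^+)\le(1-1/L)E(z)$.

We bound the initial value $E(x)$ crudely. On the box $\{\tau\one\le y\le u\}$ we have $|\partial_jf|\le N^5$ by Assumption~\ref{as:std}(b), so $F$ varies there by at most $2N^7$. Between points of $[N^{-4},N^2]^n$, the distance $D$ is at most $nN^2(6\ell+1)\le N^4$. Hence
\[
E(x)\le72(2N^9+N^4)+N^7\le N^{11}.
\]
On the other hand, \eqref{eq:quad}, \eqref{eq:basic} and \eqref{eq:desc} give $\norm d_\infty^2\le2N^2\Delta/L\le N^2E(z)$. After $i$ inner steps, the next step therefore has $\norm d_\infty^2\le N^{13}e^{-i/L}$. This is at most $N^{-34}$ once $i\ge47\ell L$, which proves the bound on the number of evaluations.

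\paragraph{The final residual:}
At the last inner step, $|d_j|\le N^{-17}<\kappa p_j$, so the truncation is inactive. The optimality condition of Step 3 reads
\[
q+a\xi^t-\mu^t+L\ln(z^+/z)=0,
\]
where $\xi^t\in\partial g(y(z^+))$ and $\mu^t\ge0$ is complementary to the constraint $z^+\ge\tau\one$. This is the identity in \eqref{eq:opt}, with
\[
r^t=a\big(\nabla f(y+\theta d)-\nabla f(y)\big)-(L-1)\ln(z^+/z).
\]
At any point $\tau\one\le y'\le u$, \eqref{eq:secant} and \eqref{eq:half} give $\nabla^2f(y')y'\le2(\one+|\nabla f(y')|)\le4N^5\one$. So the row sums of the nonnegative matrix $\nabla^2f(y')$ are at most $4N^9$. Since $a\theta\le\ell$, we conclude that
\[
\norm{r^t}_\infty\le(4\ell N^9+LN^4)N^{-17}\le N^{-6}.
\]
The bounds on $x^t$ and $v^t$ hold because $z^+\in Z$. This completes the induction. \qed

\subsection{Proofs of global convergence: Theorems~\ref{th:std} and~\ref{th:cert}}

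\paragraph{Key estimates:}
Let $\gamma^t:=\nabla f(x^t)+\xi^t\in\partial F(x^t)$, and let $\tau\one\le w\le u$. In \eqref{eq:opt} we have $\ip{\mu^t}{v^t-w}\le0$ and $\ip{r^t}{v^t-w}\le N^{-3}\le a_t\eps$. By \eqref{eq:three},
\[
a_t\ip{\gamma^t}{v^t-w}\le D(w,v^{t-1})-D(w,v^t)+a_t\eps .
\]
Since $a_t(x^t-v^t)=A_{t-1}(x^{t-1}-x^t)$, the convexity of $F$ gives
\begin{equation}\label{eq:step}
a_t\ip{\gamma^t}{x^t-w}\le A_{t-1}\big(F(x^{t-1})-F(x^t)\big)+D(w,v^{t-1})-D(w,v^t)+a_t\eps .
\end{equation}
The left-hand side is at least $a_t(F(x^t)-F(w))$. For every $0<w\le u$, Assumption~\ref{as:std} gives
\begin{equation}\label{eq:start}
F(u)-F(w)\le\sum_ju_j\big(|\partial_jf(u)|+1\big)\le2N^2 .
\end{equation}
Also $D(w,v^0)\le5\ell\norm w_1+n\tau$ and $2+n\tau\le\ell$. Summing \eqref{eq:step}, we obtain for $0\le t\le T$ and $\tau\one\le w\le u$ that
\begin{equation}\label{eq:pot}
A_t\big(F(x^t)-F(w)\big)+D(w,v^t)\le\ell\,(5\norm w_1+1)+\eps A_t .
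\end{equation}
For a general $0<w\le u$, we use the point $w':=(1-N^{-3})w+N^{-3}u$. By convexity and \eqref{eq:start},
\begin{equation}\label{eq:floor}
\tau\one\le w'\le u,\qquad F(w')\le F(w)+2\eps,\qquad\norm{w'}_1\le\norm w_1+1/N .
\end{equation}

\paragraph{Proof of Theorem~\ref{th:std}:}
Apply \eqref{eq:pot} to $w'$ and use $A_T\ge\ell/\eps$. This gives
\[
F(x^T)-F(w)\le(5\norm w_1+5/N+4)\eps\le5(\norm w_1+1)\eps .
\]
The weight doubles while $A_{t-1}\le\ell$, which takes at most $\log_2(\ell N^2)+1\le5\ell$ iterations. After that,
\[
\sqrt{A_t}-\sqrt{A_{t-1}}=\frac{\sqrt{\ell A_{t-1}}}{\sqrt{A_t}+\sqrt{A_{t-1}}}\ge\frac{\sqrt\ell}3 .
\]
So $A_t\ge\ell/\eps$ after at most $3/\sqrt\eps$ further iterations. Lemma~\ref{le:inner} bounds the cost of each iteration. \qed

\paragraph{Proof of Theorem~\ref{th:cert}:}
We may take $\nu=1$. Assumption~\ref{as:std} holds by Lemma~\ref{le:homog}. Put $G:=-\nabla f$. By homogeneity, $F^*=1+\inf_{\mathcal S}f$, and
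\begin{equation}\label{eq:radial}
e_t:=F(x^t)-F^*\ge\norm{x^t}_1-1-\ln\norm{x^t}_1\ge0 .
\end{equation}
Choose $w\in\mathcal S$ with $F(w)\le F^*+\eps/4$. From \eqref{eq:pot}, \eqref{eq:floor} and $\eps A_t\le2\ell$, we get
\[
A_te_t+D(w',v^t)\le13\ell .
\]
The inequality $D(w',v^t/2)\ge0$ then gives $\norm{v^t}_1\le2D(w',v^t)+2\norm{w'}_1\ln2\le27\ell$.

Let $t_0$ be the last index with $A_{t_0}\le A_T/2$. Put $B:=A_T-A_{t_0}\ge\ell/(2\eps)$ and $\bar x:=B^{-1}\sum_{t>t_0}a_tx^t$. For $t>t_0$ we have $e_t\le26\eps<1-\ln2$, so $\norm{x^t}_1<2$ by \eqref{eq:radial}. The upper bounds are thus inactive, and $\gamma^t=\one-G(x^t)$.

Summing \eqref{eq:opt} over $t>t_0$ and using the convexity of $G_j$ gives
\[
G_j(\bar x)\le1+B^{-1}\ln\big(v_j^T/v_j^{t_0}\big)+\eps\le1+13\eps .
\]
Next, sum \eqref{eq:step} over $t>t_0$ with $w=\tau\one$. On the left, $\ip{\gamma^t}{x^t-\tau\one}\ge\norm{x^t}_1-1-\eps$ by Lemma~\ref{le:homog}. On the right, $D(\tau\one,v^{t_0})\le\norm{v^{t_0}}_1$. Summation by parts yields
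\[
B\big(\norm{\bar x}_1-1-\eps\big)\le A_{t_0}e_{t_0}+\sum_{t>t_0}a_te_t+\norm{v^{t_0}}_1+\eps B\le40\ell+27\eps B\le107\eps B .
\]
Therefore $G_j(\hat x)=\norm{\bar x}_1G_j(\bar x)\le(1+108\eps)(1+13\eps)\le e^{121\eps}$.

Finally, let $s:=e^{-121\eps}$. For every $w\in\mathcal S$, convexity gives
\[
f(w)+121\eps=f(sw)\ge f(\hat x)+1-s\ip{G(\hat x)}{w}\ge f(\hat x),
\]
which is the second claim. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

\paragraph{The instances:}
Put $K:=k+1$ and $d:=2(K+1)$. Split the rows and the columns into $K$ blocks of size $d$, and write $x_{[j]}$ for block $j$ of a vector $x$. Call $\pi\in[-1,1]^d$ \emph{admissible} if $\ip{\one}{\pi}=0$ and $\norm\pi_2^2\ge d/2$.

There is an admissible vector orthogonal to any $K$ given vectors. Indeed, the section of the cube by $K+1$ homogeneous linear equations has a vertex, and at least $d-K-1=d/2$ coordinates of a vertex equal $\pm1$.

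Given admissible vectors $\pi_1,\dots,\pi_K$ and $\rho_1,\dots,\rho_K$, put
\[
M_j(x):=\ip{\one}{x_{[j]}},\qquad t_j(x):=\ip{\pi_j}{x_{[j]}},\qquad\beta_j:=\frac d{2\norm{\rho_j}_2^2}\le1,
\]
with $M_0:=M_K$ and $t_0:=0$. Define $\Ab$ by
\[
(\Ab x)_{[j]}:=\big(M_{j-1}(x)+M_j(x)\big)\one+\beta_j\big(t_j(x)-t_{j-1}(x)\big)\rho_j .
\]
Its entries are nonnegative, and all its row and column sums equal $2d$.

Fix an admissible $\rho_1\in\{\pm1\}^d$ in advance. Let $b_{[1]}:=8\cdot\one+\rho_1$ and $b_{[j]}:=8\cdot\one$ for $j\ge2$, so that $\nu=8Kd$. The vector with blocks
\[
x^*_{[j]}:=\frac4d\one+\frac{2\pi_j}{\norm{\pi_j}_2^2}
\]
is nonnegative and satisfies $\Ab x^*=b$. Hence $F(x)-F^*=D(b,\Ab x)$.

\paragraph{The adversary:}
Let $(x^r,y^r)$ be the query in round $r\le k$. After seeing it, choose $\pi_r$ orthogonal to $x^1_{[r]},\dots,x^r_{[r]}$, and choose $\rho_{r+1}$ orthogonal to $y^1_{[r+1]},\dots,y^r_{[r+1]}$. After seeing the output $x$, choose $\pi_K$ orthogonal to $x^1_{[K]},\dots,x^k_{[K]}$ and to $x_{[K]}$.

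These rules guarantee that $t_j(x^r)=0$ for $j\ge r$, and that $\ip{\rho_j}{y^r_{[j]}}=0$ for $j>r$. So $\Ab x^r$ and $\Ab^Ty^r$ depend only on the vectors $\pi_j,\rho_j$ with $j\le r$. The adversary can thus answer each query in a way that agrees with the final matrix.

\paragraph{The gap:}
Let $\rho:=(\rho_1,\dots,\rho_K)$ and $s:=\Ab x$. We may assume $s>0$, since otherwise $F(x)=+\infty$. By telescoping, $\ip\rho s=\frac d2\,t_K(x)=0$, whereas $\ip\rho b=d$.

Put $\eta:=1/(16K)$ and $s'_i:=(1+\eta\rho_i)s_i$. From $D(b,s')\ge0$ and the bound $\ln(1+\zeta)\ge\zeta-\zeta^2$ for $|\zeta|\le1/2$, we obtain
\[
D(b,s)\ge\sum_ib_i\ln(1+\eta\rho_i)-\eta\ip\rho s\ge\eta d-\eta^2\nu=\frac\nu{256K^2}.
\]
This is the claimed bound. \qed

\end{document}
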